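\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\ens}{^{[\Omega]}}
\newcommand{\tot}[1]{^{\langle #1\rangle}}

\begin{document}

\title{Worst-Case Services and Minimal Schedules:\\ A Short Proof of the Schedulability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the schedulability theorem of Xu and Andersland. The theorem concerns finitely many flows of unit-sized tasks sharing a slotted server of constant, finite capacity. It says that their worst-case services can be sustained if and only if, over every interval, their spectral values add up to at most the capacity. The original proof obtains a feasible schedule from polymatroid theory. We instead ignore the capacity of the current slot, take any smallest vector of service counts that does not overload the future, and read off from one tight inequality that this vector fits into the current slot. The proof is self-contained and assumes nothing about the services beyond their definition. The same observation also recovers the result that, for a schedulable system, the feasible schedules with a given attainable total are the integer points of a permutohedron.
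\end{abstract}

\section{Introduction}\label{S:intro}

A server shared by several flows makes promises about each flow's whole future, but it must act one slot at a time, without knowing what will arrive next. In \cite{XA21}, Xu and Andersland studied this problem for unit-sized tasks and a slotted server of constant capacity. They settled two questions: Which collections of promises can be kept? and Which decisions keep them? In this paper, we reach their answers by a shorter route.

\subsection{The Schedulability Theorem}

In \cite{XA21}, a promise is a worst-case service, a rule that assigns to each possible arrival history a floor on cumulative departures. Its spectrum records, for each interval, the most work that the rule can force into that interval. The main result, Theorem~12 of \cite{XA21}, says that a system of services is schedulable exactly when the summed spectra never exceed the capacity, and that a decision is feasible exactly when it preserves this condition.

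The difficulty is to show that such a decision always exists. In \cite{XA21}, this is done by defining a baseline function on all subsets of flows, proving it supermodular, bounding its increments, proving in four cases that a truncation of it is again supermodular, identifying a slice of the feasible set with a permutohedron, and finally showing that permutohedra are non-empty. The more recent exposition \cite{XA26} restates the theorem and describes the feasible schedules through the same objects.\footnote{Our step-by-step comparison is with \cite{XA21}, in the version whose schedulability theorem is numbered 12. The proofs in the appendices of \cite{XA26} have not been compared.}

\subsection{A Minimal Schedule}

Our proof takes none of these steps, and it does not sort tasks by deadline or analyze busy periods either. Suppose that the server could serve any number of tasks in the current slot. Emptying all buffers would then keep the future within capacity. Among all decisions that do so, take one that serves the fewest tasks. Each flow is prevented from receiving less by some future horizon that is exactly full. By the latest of these horizons, all the tasks just served are due as well. So they must fit into the one remaining slot, the current one.

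The theorems below belong to Xu and Andersland, and our contribution is the proofs. Serving as little as possible is an old idea in real-time scheduling \cite{Chetto,Stoica}, and arguing from tight constraints is an old idea in matroid theory \cite{Edmonds}. We detail these debts in Section~\ref{SS:relation}. No result from the literature is used as a premise.

The rest of the paper has five sections. Sections~\ref{S:model} and~\ref{S:WCS} set out the model and the definitions of \cite{XA21}. Section~\ref{S:SBS} states and proves the schedulability theorem. Section~\ref{S:feasible}, on which that proof does not depend, recovers the permutohedral structure of the feasible schedules. Section~\ref{S:remarks} concludes.

\section{The Service Model}\label{S:model}

Let $\mb{N}=\{0,1,\ldots\}$ and $\mb{N}^+=\mb{N}\cup\{\infty\}$. We write $(x-y)^+$ for $0$ if $x\le y$, and for $x-y$ otherwise. In particular, $(\infty-\infty)^+=0$.

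The flows are indexed by $\Omega=\{1,\ldots,n\}$, with $n\ge1$, and the server can serve $c\in\mb{N}$ tasks per slot. Flow $\omega$ enters the current slot with backlog $b^\omega\in\mb{N}^+$ and receives $a^\omega\in\mb{N}^+$ new tasks, so that it holds $q^\omega=a^\omega+b^\omega$. Knowing these numbers, but no later arrivals, the scheduler serves $d^\omega\in\mb{N}$ of the tasks, which leaves $\dot b^\omega=q^\omega-d^\omega$. A dot always marks a quantity of the next slot.

We write $x\ens$ for the vector $[x^1,\ldots,x^n]$ and $x\tot{\Gamma}$ for $\sum_{\omega\in\Gamma}x^\omega$. Vectors are compared entrywise. A schedule $d\ens\in\mb{N}^n$ is \textbf{\textit{valid}} if
\begin{equation}\label{E:valid}
d\ens\le q\ens \quad\text{and}\quad d\tot{\Omega}\le c.
\end{equation}

\section{Worst-Case Services}\label{S:WCS}

In this section, we recall worst-case services, their update rule, and their spectra. We consider one flow and omit its index.

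\subsection{Definition}

Let $\mb{U}$ be the set of non-decreasing sequences $\bs{x}=[x_0,x_1,\ldots]$ in $\mb{N}^+$ with $x_0=0$. Let $\mb{U}\rangle x$ consist of those with $x_1\ge x$, and $\mb{U}|x$ of those with $x_1=x$. The flow's future is described by its \textbf{\textit{queued arrival vector}} $\bs{q}\in\mb{U}\rangle b$, where, for $j>0$, $q_j$ is $b$ plus the number of arrivals in the first $j$ slots. Thus $q_1=q$. Likewise, $d_j$ denotes the number of tasks served in the first $j$ slots.

\begin{definition}
A \textbf{\textit{worst-case service}} for a flow with backlog $b$ is a map $\bs\psi:\mb{U}\rangle b\to\mb{U}$ with $\bs\psi(\bs{q})\le\bs{q}$ for every $\bs{q}$.
\end{definition}

The service promises that $d_j\ge\psi_j(\bs{q})$ for all $j$. It need not be monotone in $\bs{q}$, and $\psi_j(\bs{q})$ may depend on arrivals after the first $j$ slots.

\subsection{The Update Rule}

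Once the current arrivals are known, $\bs{q}$ is confined to $\mb{U}|q$, and the promise for the current slot requires that
\[
d\ge p:=\sup_{\bs{q}\in\mb{U}|q}\psi_1(\bs{q}).
\]
Suppose that $p\le d\le q$. The next slot's queued arrival vector is given by $\dot q_0=0$ and $\dot q_j=q_{j+1}-d$ for $j>0$. The map $\bs{q}\mapsto\dot{\bs{q}}$ is a bijection from $\mb{U}|q$ to $\mb{U}\rangle\dot b$. The \textbf{\textit{updated service}} is defined by
\begin{equation}\label{E:update}
\dot\psi_j(\dot{\bs{q}}):=(\psi_{j+1}(\bs{q})-d)^+,\qquad j\in\mb{N}.
\end{equation}
This is a worst-case service for backlog $\dot b$. Indeed, it is non-decreasing in $j$, it vanishes at $j=0$ because $d\ge p$, and for $j>0$ it is at most $q_{j+1}-d=\dot q_j$.

\subsection{The Spectrum}

\begin{definition}
The \textbf{\textit{spectrum}} and the \textbf{\textit{conditional spectrum}} of $\bs\psi$ are given, for $i,j\in\mb{N}$, by
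\begin{align*}
\lambda_{ij}&:=\sup_{\bs{q}\in\mb{U}\rangle b}(\psi_j(\bs{q})-q_i)^+,\\
\hat\lambda_{ij}&:=\sup_{\bs{q}\in\mb{U}|q}(\psi_j(\bs{q})-q_i)^+.
\end{align*}
\end{definition}

Since $\mb{U}|q\subseteq\mb{U}\rangle b$, we have $\hat\lambda_{ij}\le\lambda_{ij}$. The spectrum of the updated service is
\begin{equation}\label{E:dotlambda}
\dot\lambda_{ij}=
\begin{cases}
(\hat\lambda_{0,j+1}-d)^+ & \text{if } i=0,\\
\hat\lambda_{i+1,j+1} & \text{if } i>0.
\end{cases}
\end{equation}
To see this, note that, by (\ref{E:update}), $(\dot\psi_j(\dot{\bs{q}})-\dot q_i)^+$ equals $(\psi_{j+1}(\bs{q})-d)^+$ if $i=0$ and $(\psi_{j+1}(\bs{q})-q_{i+1})^+$ if $i>0$, and take suprema over $\bs{q}\in\mb{U}|q$. When $d<p$, there is no updated service, and we take (\ref{E:dotlambda}) as the definition of $\dot\lambda_{ij}$.

\section{State-Based Scheduling}\label{S:SBS}

In this section, we state the schedulability theorem and prove its two directions.

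\subsection{The Schedulability Condition}

A \textbf{\textit{system}}, $\bs\psi\ens$, consists of a backlog and a worst-case service for each flow.

\begin{definition}\label{D:sched}
Let $\mc{P}$ be a class of systems. Given a system and its current arrivals, a \textbf{\textit{sustainer}} of $\mc{P}$ is a valid schedule $d\ens\ge p\ens$ whose updated system lies in $\mc{P}$. The class is \textbf{\textit{sustainable}} if each of its members has a sustainer of $\mc{P}$ for all current arrivals. A system is \textbf{\textit{schedulable}} if it lies in some sustainable class. A schedule is \textbf{\textit{feasible}} if it is a sustainer of the class of schedulable systems.
\end{definition}

\begin{theorem}[Xu and Andersland]\label{T:main}
{\it A system is schedulable if and only if
\begin{equation}\label{E:S}
\lambda_{ij}\tot{\Omega}\le(j-i)^+c\qquad\forall\,i,j\in\mb{N}.
\end{equation}
Moreover, for all current arrivals:
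\begin{itemize}
\item[I1] a schedulable system has a feasible schedule; and
\item[I2] a valid schedule is feasible if and only if the values given by (\ref{E:dotlambda}) satisfy
\begin{equation}\label{E:Sdot}
\dot\lambda_{ij}\tot{\Omega}\le(j-i)^+c\qquad\forall\,i,j\in\mb{N}.
\end{equation}
\end{itemize}}
\end{theorem}

Let $\mc{S}$ be the class of systems satisfying (\ref{E:S}). Since $\hat\lambda_{01}=p$, the case $i=j=0$ of (\ref{E:Sdot}) says that $d\ens\ge p\ens$. So a valid schedule satisfies (\ref{E:Sdot}) exactly when it is a sustainer of $\mc{S}$. All parts of the theorem therefore follow once we show that $\mc{S}$ contains every sustainable class and is itself sustainable.

\subsection{Necessity}

\begin{IEEEproof}[Proof that $\mc{S}$ contains every sustainable class]
Take a system in a sustainable class $\mc{P}$, choose any $\bs{q}^\omega\in\mb{U}\rangle b^\omega$ for each flow, and use a sustainer of $\mc{P}$ in every slot. Then each flow has
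\[
\psi_j(\bs{q})\le d_j\le q_j\qquad\forall\,j\in\mb{N}.
\]
This is trivial for $j=0$. It passes from $j$ to $j+1$ by applying it to the updated system, because $d_{j+1}=d+\dot d_j$ and
\[
\psi_{j+1}(\bs{q})\le d+\dot\psi_j(\dot{\bs{q}})\le d+\dot d_j\le d+\dot q_j\le q_{j+1}.
\]
As at most $c$ tasks are served per slot, it follows that
\[
\sum_{\omega\in\Omega}(\psi^\omega_j(\bs{q}^\omega)-q^\omega_i)^+\le\sum_{\omega\in\Omega}(d^\omega_j-d^\omega_i)^+\le(j-i)^+c.
\]
Taking the supremum over each $\bs{q}^\omega$ separately gives (\ref{E:S}).
\end{IEEEproof}

\subsection{Sufficiency}\label{SS:suff}

Fix a system in $\mc{S}$ and its current arrivals. For $j\in\mb{N}$, let
\[
r_j^\omega:=\hat\lambda^\omega_{0,j+1}
\quad\text{and}\quad
f_j(d\ens):=\sum_{\omega\in\Omega}(r_j^\omega-d^\omega)^+.
\]
Here $r_j^\omega$ is the most that flow $\omega$ can be owed over the first $j+1$ slots, and it is non-decreasing in $j$. We call a vector $d\ens$, valid or not, \textbf{\textit{safe}} if
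\begin{equation}\label{E:safe}
f_j(d\ens)\le jc\qquad\forall\,j\in\mb{N}.
\end{equation}
The case $j=0$ shows that safe vectors are non-negative. Since $\hat\lambda_{ij}\le\lambda_{ij}$, row $0$, row $1$, and the remaining rows of (\ref{E:S}) give, respectively:
\begin{itemize}
\item[R0] $r_j\tot{\Omega}\le(j+1)c$ for all $j$;
\item[R1] $q\ens$ is safe, because $(r_j^\omega-q^\omega)^+=\hat\lambda^\omega_{1,j+1}$; and
\item[R2] (\ref{E:Sdot}) holds for $i>0$ whatever is served, by (\ref{E:dotlambda}).
\end{itemize}
For $i=0$, (\ref{E:Sdot}) is just (\ref{E:safe}). So, by R2, \emph{a valid schedule is a sustainer of $\mc{S}$ if and only if it is safe}.

Say that flow $\omega$ is \textbf{\textit{pinned}} at a safe $d\ens\in\mb{N}^n$ if lowering $d^\omega$ by one makes the vector unsafe. The next lemma says that one tight inequality accounts for all pinned flows at once.

\begin{lemma}\label{L:pin}
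{\it If every flow in a non-empty $\Gamma\subseteq\Omega$ is pinned at $d\ens$, there is a $j$ such that
\[
f_j(d\ens)=jc\quad\text{and}\quad d^\omega\le r_j^\omega\ \ \forall\,\omega\in\Gamma.
\]}
\end{lemma}

\begin{IEEEproof}
Lowering $d^\omega$ by one raises $f_j$ by one if $d^\omega\le r_j^\omega$, and leaves it unchanged otherwise. So each pinned $\omega$ has an index $j_\omega$ at which (\ref{E:safe}) is an equality and $d^\omega\le r^\omega_{j_\omega}$. Since $r_j^\omega$ is non-decreasing in $j$, we can take $j=\max_{\omega\in\Gamma}j_\omega$.
\end{IEEEproof}

\begin{IEEEproof}[Proof that $\mc{S}$ is sustainable]
By R1, there is a safe integer vector below $q\ens$, namely $q\ens$ itself if it is finite (infinite entries are treated next). Let $d\ens\le q\ens$ be one with the least total. Every flow is pinned at $d\ens$, so Lemma~\ref{L:pin} and R0 give a $j$ with
\begin{equation}\label{E:key}
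jc=f_j(d\ens)=r_j\tot{\Omega}-d\tot{\Omega}\le(j+1)c-d\tot{\Omega}.
\end{equation}
Hence $d\tot{\Omega}\le c$, and $d\ens$ is valid as well as safe.

If $q\ens$ has infinite entries, replacing them by $c$ supplies the required safe integer vector. Indeed, the replacement changes $f_j$ only if some replaced flow has $r_j^\omega>c$, and then the new value is at most $r_j\tot{\Omega}-c\le jc$.
\end{IEEEproof}

This completes the proof of Theorem~\ref{T:main}. Notice that the proof accepts any minimal vector, including those that earliest-deadline-first (EDF) scheduling would reject.

\begin{example}
Let $c=1$ and $b\ens=q\ens=[1,2]$, and let the two services be the constant maps
\[
\bs\psi^1=[0,0,1,1,\ldots]\quad\text{and}\quad\bs\psi^2=[0,0,0,2,2,\ldots].
\]
The system satisfies (\ref{E:S}), and the zero vector is unsafe because $f_2([0,0])=3$. The minimal safe vectors are $[1,0]$ and $[0,1]$. Both are feasible, although the second serves the flow with the later deadline.
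\end{example}

\section{Feasible Schedules}\label{S:feasible}

In this section, we show that Lemma~\ref{L:pin} also yields the description of all feasible schedules in Theorems 18, 19, 22, and 23 of \cite{XA21}. Throughout, we fix a schedulable system and its current arrivals, and we write $\overline\Gamma$ for $\Omega\setminus\Gamma$.

\subsection{The Feasible Polytope}

The \textbf{\textit{baseline function}} of \cite{XA21} is $\beta(\Gamma):=\max_{j\in\mb{N}}g_j(\Gamma)$, where
\[
g_j(\Gamma):=r_j\tot{\Gamma}+\sum_{\omega\in\overline\Gamma}(r_j^\omega-q^\omega)^+-jc.
\]
The $g_j(\Gamma)$ are integers, they are at most $c$ by R0, and $g_0(\Gamma)\ge0$. So the maximum exists and $0\le\beta(\Gamma)\le c$. By R1, $\beta(\emptyset)=0$.

\begin{theorem}\label{T:polytope}
{\it For a schedulable system, an integer vector $d\ens\le q\ens$ is safe if and only if
\begin{equation}\label{E:baseline}
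d\tot{\Gamma}\ge\beta(\Gamma)\qquad\forall\,\Gamma\subseteq\Omega.
\end{equation}
In particular, a valid schedule is feasible if and only if it satisfies (\ref{E:baseline}).}
\end{theorem}

\begin{IEEEproof}
Since $d^\omega\le q^\omega$,
\[
(r_j^\omega-d^\omega)^+=\max\{r_j^\omega-d^\omega,\ (r_j^\omega-q^\omega)^+\}.
\]
Summing over the flows gives
\[
f_j(d\ens)-jc=\max_{\Gamma\subseteq\Omega}\bigl(g_j(\Gamma)-d\tot{\Gamma}\bigr).
\]
This is non-positive for all $j$ exactly when (\ref{E:baseline}) holds.
\end{IEEEproof}

So the feasible schedules are the integer points of the polytope $\mb{F}\subseteq\mb{R}^n$ defined by (\ref{E:valid}) and (\ref{E:baseline}).

\subsection{Feasible Permutohedra}

A function $\chi:2^\Omega\to\mb{N}$ with $\chi(\emptyset)=0$ is \textbf{\textit{supermodular}} if $\chi(\Gamma)+\chi(\Gamma')\le\chi(\Gamma\cup\Gamma')+\chi(\Gamma\cap\Gamma')$ for all $\Gamma,\Gamma'\subseteq\Omega$. Its \textbf{\textit{permutohedron}}, $\mb{P}(\chi)$, is the set of $d\ens\in\mb{R}^n$ with $d\tot{\Omega}=\chi(\Omega)$ and $d\tot{\Gamma}\ge\chi(\Gamma)$ for all $\Gamma$.

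The total, $\mu$, of a feasible schedule must satisfy
\begin{equation}\label{E:mu}
\beta(\Omega)\le\mu\le\min\{c,q\tot{\Omega}\}.
\end{equation}
For such an integer $\mu$, let $\mb{F}_\mu$ be the slice of $\mb{F}$ on which $d\tot{\Omega}=\mu$, and let
\[
\beta_\mu(\Gamma):=\max\{\beta(\Gamma),\ \mu-q\tot{\overline\Gamma}\}.
\]
Then $\beta_\mu$ takes values in $\mb{N}$, $\beta_\mu(\emptyset)=0$, and $\beta_\mu(\Omega)=\mu$.

\begin{theorem}\label{T:FP}
{\it For a schedulable system and an integer $\mu$ satisfying (\ref{E:mu}), $\beta_\mu$ is supermodular and $\mb{F}_\mu=\mb{P}(\beta_\mu)$. Moreover, for every ordering $\omega_1,\ldots,\omega_n$ of the flows, there is a feasible schedule with
\begin{equation}\label{E:vertex}
d\tot{\Gamma_k}=\beta_\mu(\Gamma_k),\qquad k=0,1,\ldots,n,
\end{equation}
where $\Gamma_k:=\{\omega_1,\ldots,\omega_k\}$.}
\end{theorem}

This includes the supermodularity of $\beta$ itself. Indeed, $g_j(\Omega)\le g_j(\Gamma)+q\tot{\overline\Gamma}$ gives $\beta(\Omega)\le\beta(\Gamma)+q\tot{\overline\Gamma}$, so $\mu=\beta(\Omega)$ satisfies (\ref{E:mu}), and for this $\mu$ we have $\beta_\mu=\beta$.

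\begin{IEEEproof}[Proof of Theorem~\ref{T:FP}]
A point of $\mb{F}_\mu$ satisfies (\ref{E:baseline}) and $d\tot{\Gamma}=\mu-d\tot{\overline\Gamma}\ge\mu-q\tot{\overline\Gamma}$, so it satisfies the inequalities of $\mb{P}(\beta_\mu)$. Conversely, these inequalities imply (\ref{E:baseline}) and, on taking $\Gamma=\Omega\setminus\{\omega\}$, that $d^\omega\le q^\omega$. Thus the two sets coincide.

To obtain (\ref{E:vertex}), suppose first that $q\ens$ is finite, and start from $d\ens=q\ens$. In stage $k=1,\ldots,n$, lower $d^{\omega_k}$ one unit at a time until $\omega_k$ is pinned or the total equals $\mu$. After stage $k$, the vector is safe, has total at least $\mu$, and agrees with $q\ens$ outside $\Gamma_k$. So
\[
d\tot{\Gamma_k}\ge\beta(\Gamma_k)\quad\text{and}\quad d\tot{\Gamma_k}\ge\mu-q\tot{\overline{\Gamma_k}}.
\]
If the total is $\mu$, the second bound is an equality. Otherwise, every flow in $\Gamma_k$ is pinned, since lowering other entries cannot unpin a flow. Lemma~\ref{L:pin} then gives a $j$ with
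\[
0=f_j(d\ens)-jc=g_j(\Gamma_k)-d\tot{\Gamma_k},
\]
so the first bound is an equality. Later stages do not change $d\tot{\Gamma_k}$. Hence the final vector satisfies (\ref{E:vertex}), and it is feasible because it is safe, lies below $q\ens$, and has total $\mu\le c$.

If $q\ens$ has infinite entries, replace them by $c$, as in Section~\ref{SS:suff}. This preserves R1 and $\min\{c,q\tot{\Omega}\}$, so we need only check that it preserves $\beta$ and $\beta_\mu$. It can only raise $g_j(\Gamma)$, and when it does, the new value is at most $r_j\tot{\Omega}-c-jc\le0$. As $\beta\ge0$, $\beta$ is unchanged. So is $\beta_\mu$, because $\mu-q\tot{\overline\Gamma}\le0$, before and after, whenever $\overline\Gamma$ contains a replaced flow.

Finally, given $\Gamma$ and $\Gamma'$, choose an ordering in which both $\Gamma\cap\Gamma'$ and $\Gamma\cup\Gamma'$ are initial segments. The schedule in (\ref{E:vertex}) lies in $\mb{F}_\mu$, so
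\begin{align*}
\beta_\mu(\Gamma)+\beta_\mu(\Gamma')&\le d\tot{\Gamma}+d\tot{\Gamma'}=d\tot{\Gamma\cup\Gamma'}+d\tot{\Gamma\cap\Gamma'}\\
&=\beta_\mu(\Gamma\cup\Gamma')+\beta_\mu(\Gamma\cap\Gamma').
\end{align*}
\end{IEEEproof}

\subsection{Relation to Earlier Arguments}\label{SS:relation}

\subsubsection*{\textup{[}Polymatroids\textup{]}}
The staged process above is the greedy algorithm of \cite{Edmonds}, and the last display is the standard way to deduce supermodularity from it. The tasks that can safely be postponed obey nested cardinality bounds, as in the textbook matroid of unit-time tasks with deadlines \cite[Sec.~16.5]{CLRS}. This is why taking the largest index suffices in Lemma~\ref{L:pin}. The closest precedent is Lemma~24 of \cite{XA21}, which also lowers a schedule one entry at a time. There, the descent comes after supermodularity and relies on it to merge tight sets. Here, the descent is applied directly to (\ref{E:safe}), before any set function is defined, and (\ref{E:key}) turns it into the existence proof.

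\subsubsection*{\textup{[}EDF Scheduling\textup{]}}
In \cite{Sariowan}, service curves were guaranteed by EDF scheduling under a summed admission test, and in \cite{Chang}, this was extended to time-varying guarantees. Since $\psi_j(\bs{q})\le\min_i(q_i+\lambda_{ij})$, that theory offers another approach to sufficiency, at the cost of assigning deadlines, analyzing the policy over time, and translating the result into Definition~\ref{D:sched}. Similarly, the feasibility theorem for max-slack schedules, Theorem~26 of \cite{XA21}, assumes that a feasible schedule exists, but the computation behind it could be rearranged into an existence proof. One would then have to construct the schedule, by locating a possibly infinite threshold index and an integer point between consecutive deadline levels, and check the horizons on both sides of the threshold. Choosing a minimal vector needs no such construction. It is closer in spirit to the as-late-as-possible scheduler of \cite{Chetto}, and to \cite{Stoica}, where deadline-driven service is given only when a guarantee would otherwise be at risk.

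\section{Concluding Remarks}\label{S:remarks}

In this paper, we have reduced the schedulability theorem to the observation that one tight inequality accounts for all pinned flows. The proof also explains the form of condition (\ref{E:S}). Row~$1$ says that a safe decision exists, row~$0$ says that a minimal one fits into the current slot, and the later rows move up by one to constrain the next slot.

The argument uses integrality to find tight inequalities, and it uses the fact that each horizon imposes a single linear capacity bound. It therefore leaves open the question, raised in \cite{XA21}, of schedulability for non-linear capacity regions.

\end{document}
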